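# EXTREMAL PROBLEMS FOR FIRST-ORDER SYSTEMS ON THE CIRCLE. NONCOMPUTABILITY OF THE OPTIMAL VALUE FOR FOUR INTEGER SPEEDS AND AN IRRATIONAL HORIZON

Claude

*Autonomous unpublished manuscript*

UDC 517.977

We minimize nonconvex integral functionals over the initial data of a linear transport system on $\mathbb R/\mathbb Z$ with distinct integer speeds. For four or more speeds and an irrational horizon, no algorithm approximates the optimal value, and no extension by generalized controls that is defined by an algorithmically listed family of polynomial inequalities is exact. For at most three speeds and a computable horizon, the value is computable for all costs built from rational polynomials and maxima.

# INTRODUCTION

Sadygov [1] obtains optimality conditions for operator inclusions. His appendix treats a first-order system with two families of characteristics and boundary controls. The functional consists of a double integral and of terms that couple the states on opposite sides of the domain. Following Warga [2], he then passes to measure-valued controls.

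The purpose of such a passage is to obtain a compact problem with the same optimal value and an explicitly described admissible set. For ordinary differential equations this succeeds under standard assumptions, and it leads to convergent sequences of lower bounds [3].

In a first-order system of partial differential equations, oscillations of the control persist along the characteristics, and one must know which joint distributions they can generate. Two families oscillate independently (Tartar [4]). Three families were analysed by Joly, Métivier and Rauch [5] and by Métivier and Schochet [6]. Christ [7] treated four analytic families under nonresonance and auxiliary hypotheses, which exclude constant speeds. For controls with constant shifts, an exact extension was found by Warga and Zhu [8]. We show that, with four constant speeds and a boundary cost, there is in general no extension of this kind.

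Let $\mathbb T=\mathbb R/\mathbb Z$, let $c_1,\dots,c_N$ be distinct integers, and let $T>0$. Consider the problem

$$
\begin{gathered}
J(u)=\frac1T\int_0^T\!\!\int_0^1 f(t/T,s,x(t,s))\,ds\,dt+\int_0^1\varphi(s,u(s),x(T,s))\,ds\to\inf,\\
x^j_t=c_jx^j_s,\qquad x^j(0,s)=u(s),\qquad j=1,\dots,N,
\end{gathered}\tag{P}
$$

over Borel controls $u:\mathbb T\to[0,1]^r$. Thus $x^j(t,s)=u(s+c_jt)$. Independent controls are included, since the costs may use different coordinates of $u$ for different families. We denote the infimum by $V$.

A set of integers is *enumerable* if an algorithm lists it. A real number is *computable* if an algorithm approximates it to any given accuracy. It is *computable from above* if it is the infimum of an algorithmically listed sequence of rationals. A function on a cube is *elementary* if it is built from the coordinates and rational constants by sums, products and maxima.

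We prove the following statements.

1. Let $N\ge4$ and let $T$ be irrational. There is a sequence of problems (P) with a scalar control, in each of which either $V<0$ or $V>1$, and no algorithm decides which. The costs are fixed rational polynomials in the states and in harmonics of $s$. Only the frequency of one harmonic varies.
2. Under the same assumptions, every compact extension defined by an algorithmically listed family of rational polynomial inequalities underestimates $V$ by more than 1 in infinitely many of these problems.
3. If, in addition, $T$ is computable, the optimal values of problems with elementary costs are exactly the real numbers computable from above.
4. If $N\le3$ and $T$ is computable, an algorithm computes $V$ for all elementary costs. Thus the number four is sharp.

For example, statements 1–3 hold for the speeds $1,2,3,4$ and $T=\sqrt2$. On the two-dimensional torus we obtain the analogue of statement 1 with no irrational parameter and no boundary term. Problem (P) with $N\ge4$ and rational $T$ is not settled here.

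Gaps for a particular extension of variational problems, by occupation measures, were found in [9]. Statement 2 concerns all effective extensions at once. Many control problems on an unbounded time interval are undecidable [10]. So are exact inequalities between graph densities [11], although the corresponding extremal values can be approximated. Undecidability with a gap is known for entangled games [12], and statement 3 is modelled on the description of entropies in [13]. We know of no earlier result of this type for a deterministic linear system on a fixed bounded domain.

The mechanism is as follows. The running cost forces certain functions of the control to be close to $ms+\theta$ modulo 1, with an error independent of the integer $m$. A control can therefore store arbitrarily large integers. The running cost also enforces a quadratic relation between two such functions, from which the boundary term reads off a determinant. Determinants give multiplication, and the negative solution of Hilbert's tenth problem applies.

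Several ingredients come from elsewhere. Lemma 1.1.1 is a version of known stability theorems for linear and polynomial phases [14], [15]; we include a proof with a linear bound. The quadratic relation is the usual one for bracket polynomials and the Heisenberg group (see [16]). Skew-symmetric forms and bracket polynomials are used for undecidability in [17] and [18], respectively. Replacement of large frequencies by bounded ones goes back, for three-term progressions, to Croot [19].

There are three chapters. Sections 1.1 and 1.2 construct the tests, and 1.3 assembles them into a functional. Statements 1 and 3 are proved in 2.1, statement 2 in 2.2, and the two-dimensional result in 2.3. Chapter 3 proves statement 4. Numbering restarts in each section; thus Lemma 1.2.1 is Lemma 1 of 1.2.

# Ch. 1. CODING OF DIOPHANTINE EQUATIONS BY CONTROLS

## 1.1. On functions with small differences

In this chapter $N=4$ and $c_1\ne0$. The letter $C$ denotes constants that depend only on the speeds and $T$. All functions are Borel.

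We write $\|y\|$ for the distance from $y$ to $\mathbb Z$, $\{y\}$ for the fractional part, and $\equiv$ for congruence modulo 1. Put $e(y)=\exp(2\pi iy)$ and $\Delta_hg(s)=g(s+h)-g(s)$. For functions with values in $\mathbb R$ or $\mathbb T$, put

$$
[g]=\int_0^1\|g(s)\|\,ds,\qquad [G]=\frac1T\int_0^T\!\!\int_0^1\|G(t,s)\|\,ds\,dt .
$$

Two functions $g,l$ are *$\varepsilon$-close* if $[g-l]\le\varepsilon$. A function $l(s)=ms+\theta$ with $m\in\mathbb Z$ is called *affine with slope $m$*. If two affine functions have different slopes, then

$$
[l-l']=1/4. \tag{1}
$$

**Lemma 1.** Let $g:\mathbb T\to\mathbb T$. Suppose that either

a) $[\Delta_h\Delta_{h'}g]\le\varepsilon$ for all $h,h'$, or

b) $[\Delta_h\Delta_{h'}\Delta_{h''}g]\le\varepsilon$ for all $h,h',h''$.

Then $g$ is $10^6\varepsilon$-close to an affine function.

**Proof.** a) We use $8\|y\|^2\le1-\cos2\pi y\le2\pi\|y\|$. The Fourier coefficients of $G=e(g)$ satisfy

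$$
\sum_m|\hat G(m)|^2=1,\qquad
\sum_m|\hat G(m)|^4=\int_{\mathbb T^3}e(\Delta_h\Delta_{h'}g(s))\,ds\,dh\,dh'\ge1-2\pi\varepsilon .
$$

Hence $|\hat G(m)|\ge1-2\pi\varepsilon$ for some $m$. For a suitable $\theta$, the representative $g_0\in[-1/2,1/2)$ of $g-ms-\theta$ then satisfies $\int g_0^2\le\varepsilon$. So the set $B=\{s:|g_0(s)|>1/8\}$ has measure at most $64\varepsilon$.

If none of $s,s+h,s+h',s+h+h'$ lies in $B$, then $|\Delta_h\Delta_{h'}g_0(s)|=\|\Delta_h\Delta_{h'}g(s)\|$. At the other points the left side is at most 2. Therefore

$$
\int_0^1|\Delta_h\Delta_{h'}g_0|\,ds\le513\varepsilon .
$$

The mean of $\Delta_h\Delta_{h'}g_0(s)$ over $h,h'$ is $g_0(s)-\int g_0$. Thus $g$ is $513\varepsilon$-close to $ms+\theta+\int g_0$.

b) We may assume $513\varepsilon\le1/10$, since otherwise the assertion is trivial. By a), each $\Delta_hg$ is $513\varepsilon$-close to an affine function $l_h$. The map $h\mapsto\Delta_hg$ is continuous with respect to $[\,\cdot\,]$. By (1), the slope of $l_h$ is locally constant and vanishes at $h=0$. Hence every $l_h$ is constant, and $[\Delta_{h'}\Delta_hg]\le1026\varepsilon$. Applying a) again gives the constant $513\cdot1026<10^6$. This proves the lemma.

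Let $\lambda_1,\dots,\lambda_4$ be integers with greatest common divisor 1, proportional to the numbers $\prod_{i\ne j}(c_j-c_i)^{-1}$. By Lagrange interpolation,

$$
\sum_j\lambda_j=\sum_j\lambda_jc_j=\sum_j\lambda_jc_j^2=0. \tag{2}
$$

Put $g^j(t,s)=g(s+c_jt)$ and $Rg=\sum_j\lambda_jg^j$. By (2), the operator $R$ annihilates real polynomials of degree at most two.

**Lemma 2.** There is a constant $C_1$ such that every $g:\mathbb T\to\mathbb T$ is $C_1[Rg]$-close to an affine function.

**Proof.** Fix $j$. For each $i\ne j$, take the difference of $Rg$ along the vector $(\tau_i,-c_i\tau_i)$, where $0\le\tau_i\le T/4$. This difference annihilates $g^i$ and acts on $g^j$ as $\Delta_{h_i}$, with $h_i=(c_j-c_i)\tau_i$. Averaging over $s$ and over $0\le t\le T/4$, we get

$$
\Big[\prod_{i\ne j}\Delta_{h_i}(\lambda_jg)\Big]\le32[Rg].
$$

Let $M\ge4/T$ be an integer. Every element of $\mathbb T$ has the form $Mh_i$, and $\Delta_{Mh}$ is a sum of $M$ translates of $\Delta_h$. So all third differences of $\lambda_jg$ are bounded by $32M^3[Rg]$ in the sense of $[\,\cdot\,]$. Since 1 is an integer combination of the $\lambda_j$, all third differences of $g$ are bounded by $C[Rg]$. Now apply Lemma 1. This proves the lemma.

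## 1.2. On a test for the determinant

Let $T$ be irrational. Put $\alpha=c_1T$ and $q=c_2-c_1$. For an integer $m$, let $m'$ be the integer nearest to $m\alpha$, and put

$$
D(m,n)=m'n-mn'.
$$

For real functions $a,b$ on $\mathbb T$, put

$$
H(a,b)=q\,a^1\sum_j\lambda_jb^j+(a^2-a^1)\sum_j\lambda_j(c_j-c_1)b^j .
$$

The superscripts denote the translates introduced in 1.1. Thus $H$ is a fixed polynomial in the states generated by $a$ and $b$.

**Lemma 1.** Let $a,b:\mathbb T\to[-2,2]$ satisfy $a(s)\equiv ms+\theta$ and $b(s)\equiv ns+\vartheta$, where $m,n\in\mathbb Z$. Then there are $W:\mathbb T\to\mathbb T$ and a constant $\kappa$ such that

$$
RW\equiv H(a,b), \tag{1}
$$

$$
[\Delta_\alpha W-qD(m,n)s-\kappa]\le4|q|\int_0^1(|\Delta_\alpha a|+|\Delta_\alpha b|)\,ds. \tag{2}
$$

**Proof.** On the real line put $A(s)=ms+\theta$ and

$$
W_0(s)=A(s)b(s)-\tfrac12mn\,s(s-1)-m\vartheta s,\qquad W=qW_0 .
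$$

We have $W_0(s+1)-W_0(s)=m(b(s)-ns-\vartheta)\in\mathbb Z$. So $W$ defines a map $\mathbb T\to\mathbb T$.

Since $qA^j=qA^1+(c_j-c_1)(A^2-A^1)$ and $R$ annihilates quadratic polynomials,

$$
RW=qA^1\sum_j\lambda_jb^j+(A^2-A^1)\sum_j\lambda_j(c_j-c_1)b^j .
$$

By (2) of 1.1, both sums are integers. Hence, modulo 1, we may replace $A$ by $a$. This gives (1).

Write $m\alpha=m'+\beta$ and $n\alpha=n'+\gamma$. Then $\Delta_\alpha a\equiv\beta$, and $\Delta_\alpha b(s)=\gamma+\nu(s)$ with $\nu(s)\in\mathbb Z$. Since $|\beta|,|\gamma|\le1/2$,

$$
|\beta|\le|\Delta_\alpha a(s)|,\qquad |\nu(s)|\le2|\Delta_\alpha b(s)|. \tag{3}
$$

Further,

$$
\begin{aligned}
\Delta_\alpha(Ab)(s)&=A(s+\alpha)(\gamma+\nu(s))+(m'+\beta)b(s)\\
&\equiv(m\gamma+m'n)s+\mathrm{const}+\nu(s)a(s+\alpha)+\beta b(s).
\end{aligned}
$$

The polynomial part of $W_0$ contributes $-mn\alpha s+\mathrm{const}$. As $m\gamma+m'n-mn\alpha=D(m,n)$, we obtain

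$$
\Delta_\alpha W_0(s)\equiv D(m,n)s+\mathrm{const}+\nu(s)a(s+\alpha)+\beta b(s).
$$

Together with (3), this gives (2) and proves the lemma.

For $a,b,z,w:\mathbb T\to[0,1]$, put

$$
E(a,b,z,w)=[Rw-H(a,b)]+[\Delta_\alpha w-qz]+\int_0^1(|\Delta_\alpha a|+|\Delta_\alpha b|)\,ds .
$$

**Lemma 2.** 1) There is $\varepsilon_1>0$ with the following property. If $E(a,b,z,w)\le\varepsilon_1$ and $a,b,z$ are $\varepsilon_1$-close to affine functions with slopes $m,n,p$, then $p=D(m,n)$.

2) If $a=\{ms\}$, $b=\{ns\}$ and $z=\{D(m,n)s\}$, then

$$
\inf_wE(a,b,z,w)\le C(\|m\alpha\|+\|n\alpha\|).
$$

**Proof.** 1) Move each value of $a$ to a nearest real number congruent to the value of its affine approximation, and do the same for $b$. We obtain functions $\tilde a,\tilde b$ that satisfy the hypotheses of Lemma 1 and differ from $a,b$ by at most $\varepsilon_1$ in $L_1$. Let $W$ correspond to them.

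The polynomial $H$ is Lipschitz on bounded sets, so (1) gives $[R(w-W)]\le C\varepsilon_1$. By Lemma 1.1.2, $w-W$ is $C\varepsilon_1$-close to an affine function. Hence $\Delta_\alpha w-\Delta_\alpha W$ is $C\varepsilon_1$-close to a constant.

By (2), $\Delta_\alpha w$ is $C\varepsilon_1$-close to an affine function with slope $qD(m,n)$. By the second term of $E$, it is also $C\varepsilon_1$-close to one with slope $qp$. None of the constants depends on $m,n,p$. For small $\varepsilon_1$ the two slopes coincide, by (1) of 1.1.

2) Take $W$ from Lemma 1 and put $w=\{W+ls\}$ with $l\in\mathbb Z$. The first term of $E$ vanishes. Since $\alpha$ is irrational, $\|\kappa+l\alpha\|$ can be made arbitrarily small. It remains to use (2) and the inequality $\int_0^1|\Delta_\alpha\{ms\}|\,ds\le2\|m\alpha\|$. This proves the lemma.

## 1.3. On functionals associated with enumerable sets

We continue to assume that $T$ is irrational.

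**Lemma 1.** If integers $\xi,\eta,\zeta,m_1,\dots,m_4$ satisfy

$$
\begin{gathered}
D(m_1,m_2)=1,\qquad D(m_1,m_4)=0,\\
D(m_1,m_3)=\xi,\qquad D(m_2,m_4)=\eta,\qquad D(m_3,m_4)=\zeta,
\end{gathered}\tag{1}
$$

then $\zeta=\xi\eta$. Conversely, if $\zeta=\xi\eta$, then (1) has solutions in which all $\|m_i\alpha\|$ are arbitrarily small.

**Proof.** The numbers $D_{ij}=D(m_i,m_j)$ are the minors of a $2\times4$ matrix. So $D_{12}D_{34}-D_{13}D_{24}+D_{14}D_{23}=0$, which gives the first assertion.

For the converse, let $m_1'/m_1$ and $m_2'/m_2$ be consecutive convergents of the continued fraction of $\alpha$, ordered so that $D_{12}=1$. Put $m_3=\xi m_2$ and $m_4=-\eta m_1$. For convergents of large index, all $\|m_i\alpha\|$ are small, $m_3'=\xi m_2'$ and $m_4'=-\eta m_1'$. Then (1) holds. This proves the lemma.

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [20]: for every enumerable $S\subset\mathbb Z$ there is an integer polynomial $P$ such that $k\in S$ if and only if $P(k,y_1,\dots,y_d)=0$ has a solution in integers.

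Elementary functions are Lipschitz and are closed under composition. The function $\|y\|$ on a bounded interval is elementary. So is every continuous piecewise affine function of one variable with rational nodes and values.

**Theorem 1.** Let $N=4$, let $T$ be irrational, and let $S\subset\mathbb Z$ be enumerable. There are an elementary function $\chi:[0,1]\to[0,1]$ and a functional $Q$ of the form (P), with $r=1$ and nonnegative elementary integrands, such that:

1) if $k\in S$, the infimum of $Q(u)$ over the controls with $\chi(u(s))=\{ks\}$ is zero;

2) if $Q(u)\le1$ and $\chi(u)$ is $1/8$-close to an affine function with slope $k$, then $k\in S$.

The running integrand depends only on $x$. The boundary integrand takes equal values at $s=0$ and $s=1$.

**Proof.** Introduce an unknown for each intermediate step in the evaluation of $P$. This gives a finite system of equations of the forms

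$$
n_i=1,\qquad n_i+n_j=n_l,\qquad n_in_j=n_l,
$$

which has an integer solution with $n_1=k$ exactly when $k\in S$. The constant 0 is defined by $n_i+n_i=n_i$. Using Lemma 1, replace each product by five equations $D(n_i,n_j)=n_l$ with four new unknowns.

To each unknown $n_i$ assign a function $v_i:\mathbb T\to[0,1]$. To each equation involving $D$ assign its own function $w:\mathbb T\to[0,1]$. Together these functions form a vector control $v$, of some dimension $d$, with first coordinate $v_1$. Put

$$
Q_0(v)=\sum_i[Rv_i]+\sum[v_i-s]+\sum[v_i+v_j-v_l]+\sum E(v_i,v_j,v_l,w),
$$

where the last three sums run over the equations of the corresponding forms. Since $v(s+\alpha)=x^1(T,s)$, this is a functional of the form (P). Its integrands $f_0,\varphi_0$ are nonnegative and elementary.

Let $k\in S$. Take a solution with $n_1=k$ and put $v_i=\{n_is\}$. The first three sums vanish. By Lemma 1 and Lemma 1.2.2, the last sum can be made arbitrarily small.

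Conversely, let $Q_0(v)\le\varepsilon_0$. By Lemma 1.1.2, each $v_i$ is $C_1\varepsilon_0$-close to an affine function with some slope $n_i$. Fix a rational $\varepsilon_0>0$ with $(3C_1+1)\varepsilon_0<\min(\varepsilon_1,1/8)$. By (1) of 1.1 and Lemma 1.2.2, the slopes satisfy all the equations, so $n_1\in S$. If $v_1$ is also $1/8$-close to an affine function with slope $k$, then $k=n_1$.

It remains to pass to a scalar control. Choose $M$ so large that changing all control and state coordinates by at most $1/M$ changes $f_0$ and $\varphi_0$ by at most $\varepsilon_0/4$. Let $\Pi:[0,1]\to[0,1]^d$ be a continuous piecewise affine path, with rational nodes and values, that traverses every segment

$$
[0,1]\times\{p\},\qquad p\in\{0,1/M,\dots,1\}^{d-1}.
$$

Let $\chi$ be its first coordinate. Substitute $\Pi$ into the control and state arguments of

$$
\frac2{\varepsilon_0}\max\Big(f_0-\frac{\varepsilon_0}4,0\Big),\qquad
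\frac2{\varepsilon_0}\max\Big(\varphi_0-\frac{\varepsilon_0}4,0\Big),
$$

and let $Q$ be the resulting functional.

If $Q(u)\le1$, then $Q_0(\Pi(u))\le\varepsilon_0$, which gives 2). Given any $v$, round its last $d-1$ coordinates to the grid. The result equals $\Pi(u)$ for a Borel control $u$ with $\chi(u)=v_1$ and $Q(u)\le2Q_0(v)/\varepsilon_0$. This gives 1) and proves the theorem.

# Ch. 2. THE EXTREMAL PROBLEM WITH FOUR SPEEDS

## 2.1. On the optimal value

If $N>4$, we use costs that involve only four of the states. In the arguments of a polynomial, $e(s)$ stands for the pair $(\cos2\pi s,\sin2\pi s)$.

**Theorem 1.** Let $N\ge4$, let $T$ be irrational, and let $S\subset\mathbb Z$ be enumerable. There are polynomials $f,\varphi$ with rational coefficients for which the infimum $V_k$ of

$$
J_k(u)=\frac1T\int_0^T\!\!\int_0^1f(x(t,s))\,ds\,dt+\int_0^1\varphi\big(e(s),e(ks),u(s),x(T,s)\big)\,ds
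$$

over scalar controls $u:\mathbb T\to[0,1]$ satisfies

$$
V_k<0\quad\text{for }k\in S,\qquad V_k>1\quad\text{for }k\notin S .
$$

**Proof.** Take $Q$ and $\chi$ from Theorem 1.3.1 and consider

$$
2Q(u)+16[\chi(u)-ks]-\tfrac12 .
$$

Its infimum is $-1/2$ for $k\in S$ and at least $3/2$ for $k\notin S$. The running integrand is a continuous function of $x$. The boundary integrand is a continuous function of $(e(s),e(ks),u,x)$ on a compact set. Neither function depends on $k$. By the Stone–Weierstrass theorem, each can be approximated within $1/5$ by a rational polynomial. This proves the theorem.

**Corollary 1.** Under the hypotheses of Theorem 1, let $S$ be undecidable. Then no algorithm computes $V_k$ from $k$ with error at most $1/2$. If $T$ is also computable, no computable function of $k$ bounds the number of switchings that a step control needs in order to achieve $J_k\le V_k+1/2$.

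**Proof.** An approximation with error at most $1/2$ would decide $S$.

The step controls with at most $B$ switchings have explicit finite nets in $L_1$. The functional $J_k$ has a computable Lipschitz constant in $L_1$. For computable $T$, its value on a step control with rational nodes and values is computable. A computable bound $B(k)$ would therefore let us compute the infimum over the controls with at most $B(k)$ switchings. This infimum is less than $1/2$ for $k\in S$ and greater than 1 otherwise, so it would decide $S$. This proves the corollary.

**Theorem 2.** Let $N\ge4$, and let $T$ be irrational and computable. A real number is the optimal value of a problem (P) with elementary costs if and only if it is computable from above. A scalar control suffices.

**Proof.** Step controls with rational nodes and values are dense in $L_1$. The functional $J$ is continuous in $L_1$, and its values on these controls are uniformly computable. Hence $V$ is computable from above.

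Conversely, let $\xi$ be computable from above. Since a rational constant can be added to the cost, we may assume $0<\xi<1/2$. The set

$$
S=\{k\in\mathbb Z:\|k\alpha\|>\xi\}
$$

is enumerable, and $\inf_{k\in S}\|k\alpha\|=\xi$ because $\alpha$ is irrational. Take the corresponding $Q$ and $\chi$, and an integer $K\ge4C_1$. With $a=\chi(u)$, put

$$
J(u)=[\Delta_\alpha a]+K[Ra]+Q(u).
$$

The integrands are elementary. For $k\in S$, assertion 1) of Theorem 1.3.1 gives $V\le\|k\alpha\|$. So $V\le\xi$.

Now let $J(u)<1/2$. By Lemma 1.1.2, $a$ is $C_1[Ra]$-close to an affine function with some slope $k$. Since $C_1[Ra]<1/8$ and $Q(u)<1$, we have $k\in S$. Therefore

$$
J(u)\ge\|k\alpha\|-2C_1[Ra]+K[Ra]>\xi .
$$

Thus $V=\xi$. This proves the theorem.

In particular, a single problem with elementary costs can have a noncomputable optimal value. An example is $-\sum_{k\in S}4^{-k}$, where $S\subset\mathbb N$ is enumerable and undecidable.

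## 2.2. On extensions by generalized controls

The *moments* of a scalar control $u$ are:

- the means over $[0,T]\times\mathbb T$ of the monomials in $(t/T,e(s),x(t,s))$;
- the means over $\mathbb T$ of the monomials in $(e(s),u(s),x(T,s))$.

They lie in $[-1,1]$ and determine the interior and boundary Young measures of the process. Each $J_k$ from Theorem 2.1.1 is a finite rational linear combination of moments, and this combination can be computed from $k$.

Take one variable in $[-1,1]$ for each moment, and countably many auxiliary variables in $[-1,1]$. An *effective extension* is a subset $\Sigma$ of this product with two properties.

1) It is defined by inequalities $G_i\ge0$, $i=1,2,\dots$, where an algorithm lists the rational polynomials $G_i$, each in finitely many variables.

2) For every control, it contains a point with the moments of that control.

The auxiliary variables may be moments of further measures, such as joint distributions of the control at several points or distributions of fast phases. Nonlinear conditions, such as independence, are allowed. So are uniformly computable real coefficients, since an inequality with such coefficients is equivalent to a listable sequence of rational ones. The set $\Sigma$ is compact, and $\min_\Sigma J_k\le V_k$.

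**Theorem 1.** Let $N\ge4$, let $T$ be irrational, and let $J_k$ correspond by Theorem 2.1.1 to an enumerable undecidable set $S$. For every effective extension $\Sigma$ there are infinitely many $k$ such that

$$
\min_\Sigma J_k\le0,\qquad V_k>1 .
$$

**Proof.** Let $S'=\{k:\min_\Sigma J_k>0\}$. By compactness, $k\in S'$ if and only if, for some $n$, the system

$$
G_1\ge0,\ \dots,\ G_n\ge0,\qquad J_k\le0
$$

has no solution with all variables in $[-1,1]$. By Tarski's theorem [21], solvability of a finite system of rational polynomial inequalities over $\mathbb R$ is decidable. So $S'$ is enumerable.

The sets $S$ and $S'$ are disjoint, since $V_k<0$ on $S$. If only finitely many integers lay outside $S\cup S'$, the complement of $S$ would be enumerable, and $S$ would be decidable. Every $k\notin S\cup S'$ has the required properties. This proves the theorem.

The last step applies to any algorithm that lists valid lower bounds for the numbers $V_k$. Thus no sound and algorithmically checkable system of certificates for lower bounds is complete for these problems.

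## 2.3. On the multidimensional problem

In this section $s,t\in\mathbb T^2$ and $(c_j)=(0,1,2,3)$, so that $(\lambda_j)=(-1,3,-3,1)$ and $q=1$. The expressions $R$ and $H$ are defined as before, and $[\,\cdot\,]$ is the mean of $\|\cdot\|$ over $\mathbb T^2$ or $\mathbb T^4$. Affine functions have the form $m\cdot s+\theta$ with $m\in\mathbb Z^2$. Let $e_1,e_2$ be the standard basis.

Lemmas 1.1.1 and 1.1.2 remain true with the same proofs. In the second, $t$ and $\tau_i$ now range over the whole torus, so the steps need not be subdivided.

**Lemma 1.** There is $\varepsilon>0$ with the following property. Let $a,b,\bar a,\bar b:\mathbb T^2\to[0,1]$ be $\varepsilon$-close to affine functions with slopes $m,n,\bar m,\bar n$. If

$$
[Rw-H(a,b)+H(\bar a,\bar b)]\le\varepsilon \tag{1}
$$

for some $w:\mathbb T^2\to[0,1]$, then $\det(m,n)=\det(\bar m,\bar n)$.

Conversely, if the determinants are equal and the four functions are $\{m\cdot s\}$, $\{n\cdot s\}$, $\{\bar m\cdot s\}$, $\{\bar n\cdot s\}$, then the left side of (1) vanishes for some $w$.

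**Proof.** As in Lemma 1.2.2, modify the four functions so that they are congruent to their affine approximations. Then (1) holds with $C\varepsilon$ on the right. Let $A,\bar A$ be the real affine functions approximating $a,\bar a$. On $\mathbb R^2$ put

$$
W=Ab-\bar A\bar b,\qquad \Omega(h,s)=(m\cdot h)(n\cdot s)-(\bar m\cdot h)(\bar n\cdot s).
$$

The determinants are equal exactly when $\Omega$ is symmetric. The calculation in Lemma 1.2.1 gives

$$
RW\equiv H(a,b)-H(\bar a,\bar b),\qquad \Delta_pW(s)\equiv\Omega(p,s)+\mathrm{const}\quad(p\in\mathbb Z^2). \tag{2}
$$

Put $g=w-W$. Then $Rg$ is periodic modulo 1 and $[Rg]\le C\varepsilon$. Taking differences as in Lemma 1.1.2, with $j=1$, we find that all third differences of $g$ are periodic modulo 1 and bounded by $C\varepsilon$ in the sense of $[\,\cdot\,]$.

By (2), for every $h\in\mathbb R^2$ the function $g_h(s)=\Delta_hg(s)+\Omega(s,h)$ is periodic modulo 1. By Lemma 1.1.1 a), it is $C\varepsilon$-close to an affine function. It depends continuously on $h$ and vanishes at $h=0$. So, for small $\varepsilon$, the slope is always zero. Hence

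$$
[\Delta_{h'}\Delta_hg+\Omega(h',h)]\le C\varepsilon .
$$

Interchanging $h$ and $h'$, we get $\|\Omega(h,h')-\Omega(h',h)\|\le C\varepsilon$ for all $h,h'\in\mathbb R^2$. If $C\varepsilon<1/2$, this forces $\Omega$ to be symmetric.

In the converse case the constants in (2) vanish and $\Omega$ is symmetric. The function

$$
W(s)-\tfrac12\Omega(s,s)+\tfrac12\Omega(e_1,e_1)s_1+\tfrac12\Omega(e_2,e_2)s_2
$$

is then periodic modulo 1, and its fractional part is the required $w$. This proves the lemma.

**Theorem 1.** For every enumerable $S\subset\mathbb Z$ there is a rational polynomial $f$ such that the infimum of

$$
\int_{\mathbb T^2}\!\int_{\mathbb T^2}f\big(e(s_1),e(s_2),e(ks_1),u(s),u(s+t),u(s+2t),u(s+3t)\big)\,ds\,dt
$$

over $u:\mathbb T^2\to[0,1]$ is negative for $k\in S$ and greater than 1 for $k\notin S$.

**Proof.** Start from the system of additions and multiplications in Theorem 1.3.1. Represent an integer $\xi$ by the vector $\xi e_1$. Such vectors $m$ are characterized by $\det(m,e_1)=\det(e_1,e_1)$. The equation $\zeta=\xi\eta$ holds exactly when some $m\in\mathbb Z^2$ satisfies

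$$
\det(e_1,m)=\det(\eta e_1,e_2),\qquad \det(\xi e_1,m)=\det(\zeta e_1,e_2).
$$

To each vector unknown assign a function $v_i$ and the term $[Rv_i]$. Impose the constants $e_1,e_2$ and the input $ke_1$ by terms $[v_i-s_1]$, $[v_i-s_2]$, $[v_i-ks_1]$. Impose additions as before. Impose each equality of determinants by the left side of (1), with its own function $w$.

By Lemma 1 and Lemma 1.1.2, the sum of these terms has minimum 0 for $k\in S$. For $k\notin S$ it is bounded below by a number $\varepsilon_0>0$ independent of $k$.

Substitute a path $\Pi$ as in Theorem 1.3.1, so fine that the infimum over scalar controls is at most $\varepsilon_0/10$ for $k\in S$. Multiply the integrand by $2/\varepsilon_0$, subtract $1/2$, and approximate the result within $1/5$ by a rational polynomial. This proves the theorem.

# Ch. 3. THE EXTREMAL PROBLEM WITH THREE SPEEDS

## 3.1. On the replacement of frequencies

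In this chapter $T>0$ is a fixed computable number, rational or irrational. The algorithms may depend on $T$ and on the speeds $c_1,c_2,c_3$. For integer vectors, $|\cdot|$ is the maximum norm.

**Lemma 1.** From $d,L\in\mathbb N$ and a rational $\eta>0$ one can compute $B$ with the following property. For every $k\in\mathbb Z^d$ with $k_1=1$ there is $\tilde k\in\mathbb Z^d$ such that $|\tilde k|\le B$, $\|(k_i-\tilde k_i)T\|\le\eta$ for all $i$, and

$$
\tilde k_1=1,\qquad \nu\cdot k=0\iff\nu\cdot\tilde k=0\quad(\nu\in\mathbb Z^d,\ |\nu|\le L). \tag{1}
$$

**Proof.** There are finitely many possibilities for the set of $\nu$ with $|\nu|\le L$ and $\nu\cdot k=0$. For each of them, integer linear algebra either shows that these equations and $k_1=1$ have no integer solution, or parametrizes the solutions as $k^0+\sum_in_ib_i$ with $n_i\in\mathbb Z$.

Put $K=(2L+1)^d$. Given a rational $\eta'>0$, one can compute $B'$ such that, for every integer $n$, more than $K$ integers $\tilde n\in[0,B']$ satisfy $\|(n-\tilde n)T\|\le\eta'$. For rational $T$ this follows from periodicity. For irrational $T$, list the multiples of $T$ until each interval of a partition of mesh $\eta'$ is verified to contain more than $K$ of them.

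Choose $\eta'$ with $\eta'\sum_i|b_i|\le\eta$. Each parameter $n_i$ of the given vector $k$ now has more than $K$ admissible replacements. The forms $\nu\cdot(k^0+\sum\tilde n_ib_i)$ with $|\nu|\le L$ and $\nu\cdot k\ne0$ are nonzero polynomials of degree at most one in the $\tilde n_i$. Their product has degree at most $K$, so it cannot vanish for all replacements. A replacement at which it does not vanish gives $\tilde k$, with a computable bound. This proves the lemma.

Let $0<\delta<1/2$ be rational. On $\mathbb T^d$ put

$$
F(\theta)=\gamma\prod_{i=1}^d(1+\cos2\pi\theta_i)^{L_0},
$$

where $\gamma$ is chosen so that $\int F=1$. This function is even, and its Fourier coefficients are nonnegative. If some $\|\theta_i\|\ge\delta$, then $F(\theta)\le(2L_0+1)^d\cos^{2L_0}\pi\delta$. Compute $L_0\ge1$ for which this bound is at most $\delta$.

For integers $n,n'$, put

$$
\Lambda_{n,n'}(p_1,p_2,p_3)=\int_{\mathbb T^2}e(-ns-n't)\prod_{j=1}^3p_j(s+c_jt)\,ds\,dt .
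$$

**Lemma 2.** Let $L_1\in\mathbb N$ and $L\ge2L_0+L_1+3+\sum_j|c_j|$. Let $k_1=1$ and let $\tilde k$ satisfy (1). Put

$$
Z=\sum_{\nu\cdot k=0}\hat F(\nu)\ge1,\qquad G(\rho,s)=\frac{F(k\rho-\tilde ks)}Z,\qquad Gp(s)=\int_0^1p(\rho)G(\rho,s)\,d\rho .
$$

1) The kernel $G$ is a probability density in each variable, and $G(\rho,s)\le\delta$ for $\|\rho-s\|\ge\delta$.

2) Let $p_j:\mathbb T\to[0,1]$, and suppose that every $\xi$ with $\max_j|\hat p_j(\xi)|>\delta$ is a coordinate of $k$. Then, for $|n|,|n'|\le L_1$,

$$
|\Lambda_{n,n'}(p_1,p_2,p_3)-\Lambda_{n,n'}(Gp_1,Gp_2,Gp_3)|\le33\delta .
$$

**Proof.** Assertion 1) follows by integrating the Fourier series of $F$ and using (1) and the choice of $L_0$.

By (1), the correspondence $\xi=\nu\cdot k\mapsto\tilde\xi=\nu\cdot\tilde k$, $|\nu|\le L_0$, is well defined and injective. We have

$$
Gp(s)=\sum_\xi\mu(\xi)\hat p(\xi)e(\tilde\xi s),\qquad
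\mu(\xi)=\frac1Z\sum_{\nu\cdot k=\xi}\hat F(\nu)=\int_0^1G(\rho,0)\cos2\pi\xi\rho\,d\rho .
$$

So $0\le\mu\le1$. Splitting the last integral according to whether $\|k_i\rho\|<\delta$, we get $1-\mu(k_i)\le2\pi\delta+2\delta\le9\delta$.

The form $\Lambda_{n,n'}$ is the sum of $\prod_j\hat p_j(\xi_j)$ over the solutions of

$$
\xi_1+\xi_2+\xi_3=n,\qquad c_1\xi_1+c_2\xi_2+c_3\xi_3=n'. \tag{2}
$$

Each $\xi_j$ determines the other two. By the Cauchy–Schwarz inequality and Parseval's identity, the moduli of all the terms sum to at most 1. The terms in which some $\xi_j$ is not a coordinate of $k$ contribute at most $3\delta$. The same holds for $Gp_j$ and $\tilde k$.

By (1), a triple of coordinates of $k$ satisfies (2) exactly when the corresponding triple for $\tilde k$ does. The two corresponding terms differ by a factor in $[1-27\delta,1]$. The total error is at most $3\delta+3\delta+27\delta$. This proves the lemma.

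## 3.2. On the computation of the optimal value

**Theorem 1.** Let $N\le3$ and let $T>0$ be computable. There is an algorithm which, given $r$, elementary costs $f,\varphi$ and a rational $\varepsilon>0$, computes the value $V$ of (P) with error at most $\varepsilon$. It also computes a number of switchings that suffices for an $\varepsilon$-optimal step control.

**Proof.** Adding unused speeds, we may assume $N=3$. The constants in $O(\varepsilon)$ below can be computed from the bounds and Lipschitz constants of $f$ and $\varphi$. We shall replace an arbitrary control by a step control whose cost is larger by at most $O(\varepsilon)$ and whose number of switchings has a computable bound independent of the control.

*Replacement of the frequencies.* At a cost $O(\varepsilon)$, we may assume that $u$ takes values in a fixed finite rational grid $U\subset[0,1]^r$. Let $p_a$ be the indicator of the set $\{s:u(s)=a\}$. The running cost is

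$$
I(p)=\sum_{a\in U^3}\int_{\mathbb T^2}\omega_a(t,s)\prod_{j=1}^3p_{a_j}(s+c_jt)\,ds\,dt,
$$

where $\omega_a$ is the periodization in $t$ of $T^{-1}f(t/T,s,a)\mathbf 1_{[0,T]}(t)$.

Compute trigonometric polynomials that approximate the $\omega_a$ with total error at most $\varepsilon$ in $L_1$. Let the integer $L_1$ of Lemma 3.1.2 bound their degrees, and let $K$ bound the sum of the moduli of all their coefficients. Choose a rational $\delta<\min(\varepsilon,1/2)$ with $0<33K\delta\le\varepsilon$.

Since $\sum_a\int p_a^2=1$, at most $\delta^{-2}$ frequencies satisfy $\max_a|\hat p_a(\xi)|>\delta$. Place them among the coordinates of a vector $k$ with $k_1=1$ and of length $d=\lceil\delta^{-2}\rceil+1$, repeating coordinates if necessary. Choose $F$ and $L$ as in Lemma 3.1.2. For any $\tilde k$ satisfying (1) of 3.1, that lemma gives

$$
|I(Gp)-I(p)|\le3\varepsilon. \tag{1}
$$

*Decomposition of the circle.* For an interval $Y=[0,y_*)$, let $l(s)$ be the least integer $l\ge0$ with $s-lT\in Y$, and put $y(s)=s-l(s)T$. We can compute $y_*$ and $l_*$ such that $l(s)\le l_*$ everywhere and

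$$
y(s+c_jT)=y(s),\qquad j=1,2,3, \tag{2}
$$

outside a set of measure at most $\varepsilon$.

Indeed, if $T$ is rational with reduced denominator $n$, take $y_*=1/n$ and $l_*=n$. If $T$ is irrational, then $y(s+T)=y(s)$ unless $s+T\in Y$. So it suffices to take a rational $y_*\in(0,1)$ with $2y_*\max_j|c_j|\le\varepsilon$. Then $l_*$ is found by listing the translates of the interior of $Y$ until they cover $\mathbb T$.

*A random step control.* Take $\tilde k$ and $B$ from Lemma 3.1.1, with $\eta$ chosen below. Divide $Y$ into $M$ equal intervals with left endpoints $y_m$. Let $\rho_m$ be independent random points with densities $G(\cdot,y_m)$. If $y(s)$ lies in the $m$th interval, put

$$
X(s)=\rho_m+l(s)T,\qquad \tilde u(s)=u(X(s)).
$$

Every realization of $\tilde u$ is a step control with at most $(M+1)(l_*+1)$ switchings.

The density of $X(s)$ at $\rho$ is $Z^{-1}F(k\rho-k\,l(s)T-\tilde ky_m)$. Modulo 1, each coordinate of this argument differs from that of $k\rho-\tilde ks$ by at most $l_*\eta+B/M$. Using a Lipschitz constant of $F$, choose first $\eta$ and then $M$ so that this density differs from $G(\rho,s)$ by at most $\varepsilon$ everywhere.

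The three variables $X(s+c_jt)$ are independent unless, for some $i\ne j$ and $|l|\le l_*$, we have $\|(c_i-c_j)t-lT\|\le1/M$. Increase $M$ so that these exceptional times have relative measure at most $\varepsilon$ in $[0,T]$. The expected running cost of $\tilde u$ is then $I(Gp)+O(\varepsilon)$. By (1), it equals $I(p)+O(\varepsilon)$.

Where (2) holds, $X(s+c_jT)=X(s)+c_jT$ on $\mathbb T$. So the expected boundary cost is

$$
\int_0^1\!\!\int_0^1\varphi\big(s,u(\rho),x(T,\rho)\big)G(\rho,s)\,d\rho\,ds+O(\varepsilon).
$$

By Lemma 3.1.2, the measure $G\,d\rho\,ds$ gives mass at most $3\delta$ to the set $|\rho-s|\ge\delta$ in the unit square. We may therefore replace the first argument of $\varphi$ by $\rho$, with error $O(\varepsilon)$. Integration in $s$ then gives the boundary cost of $u$.

Hence some realization satisfies $J(\tilde u)\le J(u)+O(\varepsilon)$. The numbers $M$ and $l_*$ were computed without reference to $u$. Minimizing $J$ over a finite $L_1$-net of the step controls with at most $(M+1)(l_*+1)$ switchings gives $V$ with error $O(\varepsilon)$. It remains to rescale $\varepsilon$. This proves the theorem.

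# REFERENCES

1. Sadygov M.A. Second-order subdifferential. Extremal problems for operational inclusions. Preprint No. 1, Baku State University, 2017, arXiv:1710.07469 (in Russian).
2. Warga J. Optimal Control of Differential and Functional Equations. Academic Press, New York, 1972.
3. Lasserre J.B., Henrion D., Prieur C., Trélat E. Nonlinear optimal control via occupation measures and LMI-relaxations. SIAM J. Control Optim., 2008, 47, 1643–1666.
4. Tartar L. Compensated compactness and applications to partial differential equations. In: Heriot-Watt Symposium, vol. IV. Pitman, 1979, 136–212.
5. Joly J.-L., Métivier G., Rauch J. Trilinear compensated compactness and nonlinear geometric optics. Ann. of Math., 1995, 142, 121–169.
6. Métivier G., Schochet S. Trilinear resonant interactions of semilinear hyperbolic waves. Duke Math. J., 1998, 95, 241–304.
7. Christ M. On implicitly oscillatory quadrilinear integrals. 2022, arXiv:2204.03780.
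8. Warga J., Zhu Q.J. A proper relaxation of shifted and delayed controls. J. Math. Anal. Appl., 1992, 169, 546–561.
9. Korda M., Rios-Zertuche R. The gap between a variational problem and its occupation measure relaxation. Preprint, 2022.
10. Blondel V.D., Tsitsiklis J.N. A survey of computational complexity results in systems and control. Automatica, 2000, 36, 1249–1274.
11. Hatami H., Norine S. Undecidability of linear inequalities in graph homomorphism densities. J. Amer. Math. Soc., 2011, 24, 547–565.
12. Ji Z., Natarajan A., Vidick T., Wright J., Yuen H. MIP\* = RE. 2020, arXiv:2001.04383.
13. Hochman M., Meyerovitch T. A characterization of the entropies of multidimensional shifts of finite type. Ann. of Math., 2010, 171, 2011–2038.
14. Blum M., Luby M., Rubinfeld R. Self-testing/correcting with applications to numerical problems. J. Comput. System Sci., 1993, 47, 549–595.
15. Eisner T., Tao T. Large values of the Gowers–Host–Kra seminorms. J. Anal. Math., 2012, 117, 133–186.
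16. Green B., Tao T. An inverse theorem for the Gowers $U^3(G)$ norm. Proc. Edinburgh Math. Soc., 2008, 51, 73–153.
17. Čadek M., Krčál M., Matoušek J., Vokřínek L., Wagner U. Extendability of continuous maps is undecidable. Discrete Comput. Geom., 2014, 51, 24–66.
18. Konieczny J. Decidability of extensions of Presburger arithmetic by generalised polynomials. Preprint, 2024.
19. Croot E. The minimal number of three-term arithmetic progressions modulo a prime converges to a limit. Canad. Math. Bull., 2008, 51, 47–56.
20. Matiyasevich Yu.V. Hilbert's Tenth Problem. MIT Press, Cambridge, 1993.
21. Tarski A. A Decision Method for Elementary Algebra and Geometry. University of California Press, Berkeley, 1951.

# CONTENTS

Introduction

Ch. 1. Coding of Diophantine equations by controls
- 1.1. On functions with small differences
- 1.2. On a test for the determinant
- 1.3. On functionals associated with enumerable sets

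Ch. 2. The extremal problem with four speeds
- 2.1. On the optimal value
- 2.2. On extensions by generalized controls
- 2.3. On the multidimensional problem

Ch. 3. The extremal problem with three speeds
- 3.1. On the replacement of frequencies
- 3.2. On the computation of the optimal value

References
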